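# Interactive Testing Against Independence with an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob test their finite-alphabet memoryless observations against independence over a public link, while Eve, who has her own observations, listens. Faour, Hamad, Sarkiss and Wigger found the optimal tradeoff between the type-II error exponent and Eve's equivocation when Alice sends one message. We study how far it improves when Alice and Bob exchange $k$ messages of unrestricted rate. We measure the leakage about both observations under the null hypothesis; for one message, this is equivalent to their criterion. For every source, every $k\le\infty$ and every type-I error level, we determine the largest exponent attainable at zero leakage rate, and we show that the leakage grows linearly beyond it. The converse rests on a Gács–Körner inequality for protocols whose constant depends on neither the blocklength nor the number of messages. For a ternary erasure source, we find the leakage to leading order as the exponent approaches one bit, provided erasures are sufficiently rare. It is a $k$-fold iterated logarithm, so each additional message gains an unbounded factor. A second source shows that the direct interactive extension of the one-message formula can overestimate the leakage by an unbounded factor.

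## I. Introduction

Sensors in a monitoring system often have to establish whether their measurements are still correlated in the usual way. To do so they communicate, and anyone who overhears them learns something about the measurements. One would like a reliable test that discloses little beyond what the listener already knows.

Ahlswede and Csiszár [2] determined the optimal type-II error exponent for *testing against independence* when a sensor, Alice, sends one message to a decision center, Bob. An eavesdropper Eve with side information was added in [3], [4]. Faour, Hamad, Sarkiss and Wigger [1] gave the exact region for each type-I error level $\epsilon$. Their scheme sends a dummy message with probability $\epsilon$, which multiplies the leakage by $1-\epsilon$. Since their region is exact, any first-order improvement needs a further resource. We consider the one that requires neither a key nor a private channel: Bob may answer.

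Interactive testing without secrecy was studied in [5]–[7], and with privacy between the two terminals in [8]. The work closest to our converse concerns secure computation. Kushilevitz [11] described perfectly private protocols by a recursive decomposition, which Narayan, Tyagi and Watanabe [12] recast in terms of common randomness. Our variables $K_j$ below adapt this decomposition to an outside observer. Data, Kurri, Ravi and Prabhakaran [13] showed that, for a fixed number of messages and privacy against the terminals themselves, a leakage of $o(n)$ permits no more than perfect privacy on one letter. They also observed that the analogous statement fails for a problem with an eavesdropper.

We prove such a statement for Eve with arbitrary side information, in a linear form and with no bound on the number of messages (Theorem 1). The obstacle is that conditioning on Eve's sequence destroys the Markov chains that define a protocol. We handle it by revealing each source letter in one of four randomly chosen ways and differentiating in the corresponding probabilities.

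Theorems 2 and 3 show by examples how large the gains from interaction can be. Iterated-logarithm tradeoffs are known for equality and sparse disjointness on long inputs [15], [16]. Round hierarchies for common randomness were obtained from pointer-chasing sources on growing alphabets [17], and strict gains from additional messages on binary sources appear in [18]. In Theorem 2, one ternary family separates every two consecutive numbers of messages by an unbounded factor, against all block codes and with the exact leading constant.

*Notation:* All alphabets are finite and logarithms are natural. We write $\ln^{(k)}$ for the $k$-fold iterated logarithm, $h_b$ for binary entropy, and $u^+=\max(u,0)$. The *common part* $A\wedge B$ is the finest random variable that is almost surely a function of $A$ and also of $B$ [9]. We put $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Recall that $d^2$ is convex, that $d^2\le D(P\|P')$, and that total variation is at most $d$. Unless marked otherwise, all quantities refer to the null hypothesis.

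## II. Problem Setup and Main Results

As in [1], Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$. The letters $S_t=(X_t,Y_t,Z_t)$ are i.i.d. with pmf

$$P_{XYZ}\ \text{ under }\mathcal H_0,\qquad Q_{XYZ}=P_XP_YP_{Z|XY}\ \text{ under }\mathcal H_1 .$$

We assume $I(X;Y)>0$ and fix $\epsilon\in(0,1)$.

A *$k$-message protocol* produces a public transcript $M=(M_1,\dots,M_k)$. For odd $j$, Alice draws $M_j$ from a conditional pmf given $(X^n,M^{j-1})$. For even $j$, Bob draws it given $(Y^n,M^{j-1})$. There is no rate limit. Every prefix of the transcript has the product form

$$\Pr[M^j=m^j\mid s^n]=f_A(x^n,m^j)\,f_B(y^n,m^j).\tag{1}$$

The receiver of $M_k$ forms the guess $\hat{\mathcal H}$ from $M$ and its own sequence. The error probabilities and the leakage are

$$\alpha_n=P(\hat{\mathcal H}=\mathcal H_1),\qquad \beta_n=Q(\hat{\mathcal H}=\mathcal H_0),\qquad L=I(M;X^nY^n|Z^n).$$

For $k=1$ we have $L=nH(X|Z)-H(X^n|MZ^n)$, so a bound on $L$ is the equivocation constraint of [1] under $\mathcal H_0$. For $k>1$ both terminals speak, and both observations are protected.

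**Definition 1.** Let $\ell_k(\theta)$ be the infimum of $\limsup_n L/n$ over all sequences of $k$-message schemes with

$$\limsup_n\alpha_n\le\epsilon,\qquad \liminf_n-\tfrac1n\ln\beta_n\ge\theta .$$

For $k=\infty$, the number of messages is finite but may depend on $n$ arbitrarily. Define also

$$\ell_k^{\rm sl}(\theta)=(1-\epsilon)\inf\big\{I(W;XY|Z):\ I(X;Y)-I(X;Y|W)\ge\theta\big\},$$

where $W$ ranges over transcripts of $k$-message protocols on a single letter.

With the rate constraint and the constraint under $\mathcal H_1$ inactive, Theorem 1 of [1] states that $\ell_1=\ell_1^{\rm sl}$.

Let $K_0$ be constant, and define

$$K_j=\begin{cases}(X,K_{j-1})\wedge Z,&j\text{ odd},\\ (Y,K_{j-1})\wedge Z,&j\text{ even}.\end{cases}$$

These are increasingly fine functions of $Z$. Once $K_{j+1}=K_j$ for some $j\ge1$, the sequence is constant. It therefore reaches its limit $K_\infty$ by step $|\mathcal Z|$. Put

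$$\theta_k=I(X;Y)-I(X;Y|K_k).$$

**Theorem 1.** *For every $P_{XYZ}$ there is a finite constant $C$ such that the following hold for all $k\in\{1,2,\dots,\infty\}$.*

*(a) For every $n$ and every $k$-message protocol,*

$$I(M;X^nY^n|K_k^n)\le C\,I(M;X^nY^n|Z^n).\tag{2}$$

*(b) For every $\epsilon\in(0,1)$ and $0\le\theta\le I(X;Y)$,*

$$\frac{1-\epsilon}{C}\,(\theta-\theta_k)^+\le\ell_k(\theta)\le\ell_k^{\rm sl}(\theta)\le C(1-\epsilon)(\theta-\theta_k)^+ .$$

*In particular, $\theta_k$ is the largest exponent attainable at zero leakage rate.*

**Example 1.** Take a binary tree of depth $k$. Each internal node carries a pointer to one of its children. Alice sees the pointers at even depths, including the root, and Bob sees the others. Each leaf carries one bit for Alice and one for Bob. Under $\mathcal H_1$, all pointers and bits are independent and uniform. Under $\mathcal H_0$, this law is conditioned on the two bits agreeing at the leaf reached from the root. Eve sees that leaf and Alice's bit there.

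For $j<k$, the variable $K_j$ consists of the first $j$ steps of the path. Indeed, the $j$th speaker knows step $j$, and two values of $Z$ that split at step $j+1$ are compatible with a common observation of that speaker. Also $K_k=Z$. Since $I(X;Y)=I(X;Y|K_j)=\ln2$ for $j<k$ and $I(X;Y|Z)=0$,

$$\theta_1=\dots=\theta_{k-1}=0,\qquad \theta_k=I(X;Y).$$

Thus $k$ messages attain the centralized exponent at zero leakage rate. With fewer messages, every positive exponent has a positive leakage rate.

Interaction also helps greatly when no exponent is free.

**Theorem 2.** *Let $Z$ be a uniform bit, and let $X$ and $Y$ be its outputs through independent erasure channels with erasure probability $p$. For fixed $k<\infty$ and $\epsilon$, as $\delta\to0$,*

$$\ell_k(\ln2-\delta)=(1+o(1))\,(1-\epsilon)\,\frac p2\,\ln^{(k)}\frac1\delta ,$$

*uniformly over $0<p\le\delta^2$. For such $p$ and all sufficiently small $\delta$, also $\ell_\infty(\ln2-\delta)\le4(1-\epsilon)p$.*

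By Theorem 1, $\ell_k$ and $\ell_k^{\rm sl}$ agree up to a factor that depends on the source. This dependence cannot be removed.

**Theorem 3.** *Let $\lambda=\ln N\ge24$ for an integer $N$. Let $A$ be a uniform bit, $B$ a Bernoulli-$(1/\lambda)$ bit, and $G$ uniform on $N$ symbols, all independent. Put $X=(A,G)$ and $Y=(A\oplus B,G)$. Let $Z=G$ if $B=0$, and let $Z$ be an erasure otherwise. Then*

$$\ell_2(\lambda/2)\le(1-\epsilon)\,h_b(1/\lambda),\qquad \ell_\infty^{\rm sl}(\lambda/2)\ge\frac{1-\epsilon}{70}.$$

**Remark 1.** The constraint under $\mathcal H_1$ in [1] can be met at no cost with two more messages. Alice first sends $\lceil\sqrt n\rceil$ samples. Bob tests them, with both error probabilities tending to zero, and announces the result. If it is $\mathcal H_1$, they stop and declare $\mathcal H_1$. Otherwise they run the intended scheme on the remaining samples. The exponent, the type-I constraint and the bound on the leakage rate under $\mathcal H_0$ are preserved. Under $\mathcal H_1$ they continue with probability $o(1)$, so $I_Q(M;X^nY^n|Z^n)=o(n)$.

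## III. Coding Schemes

### A. A general scheme

We show that $\ell_k\le\ell_k^{\rm sl}$ by combining the dummy message of [1] with the interactive exponent of [5]. Fix a single-letter $k$-message protocol $W$.

**Encoding:** With probability $\epsilon$, Alice sends a dummy message, all later messages are dummies, and $\mathcal H_1$ is declared. Otherwise the terminals run $W$ independently on all letters, in parallel.

**Decision:** Alice and Bob respectively check whether

$$\sum_t\ln\frac{P(X_t,W_t)}{Q(X_t,W_t)}\ge nD_A-n^{2/3},\qquad \sum_t\ln\frac{P(Y_t|W_t)}{Q(Y_t|W_t)}\ge nD_B-n^{2/3}.$$

Here $D_A$ and $D_B$ are the means of one summand under $P$, and a symbol of $P$-probability zero fails the check. The last speaker appends the outcome of its check to the last message. The receiver declares $\mathcal H_0$ if both checks pass.

**Analysis:** Chebyshev's inequality gives $\alpha_n\to\epsilon$, and $L\le(1-\epsilon)nI(W;XY|Z)+\ln2$. By (1), $Q(x,y,w)=Q(x,w)Q(y|w)$. Summing over accepted sequences therefore gives $\beta_n\le e^{-n(D_A+D_B)+2n^{2/3}}$, where

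$$D_A+D_B=D(P_{XYW}\|Q_{XYW})-I(X;Y|W)=I(X;Y)-I(X;Y|W).$$

### B. Achievability in Theorem 1

The $j$th speaker announces $K_j$, which is a function of its observation and $K_{j-1}$. These functions are extended arbitrarily outside the support of $P$. In addition, with probability $\rho$ Alice includes $X$ in her first message. The resulting $W$ has exponent $\theta_k+\rho I(X;Y|K_k)$, and $I(W;XY|Z)=\rho H(X|Z)$.

This gives the upper bound in (b) if $C\ge H(X|Z)/I(X;Y|K_k)$ whenever the denominator is positive. There are only finitely many such conditions.

### C. Achievability in Theorem 2

Choose $\delta_1,\dots,\delta_k\in(0,\frac12]$. Each message is one bit. If the $j$th speaker sees $Z$, it sends $Z$ flipped with probability $\delta_j$. If it sees an erasure, it repeats the previous message, or sends a uniform bit when $j=1$.

Let $R_{W|Z}$ be the law of the transcript when nobody sees an erasure. Then $I(W;XY|Z)\le\mathbb E\,D(P_{W|XY}\|R_{W|Z})$, and only erased speakers contribute to the chain rule for this divergence. Given that speaker $j\ge2$ is erased, the previous bit differs from $Z$ with probability at most $\delta_{j-1}+p$. Hence

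$$\frac{I(W;XY|Z)}p\le\frac12\ln\frac1{\delta_1}+\sum_{j=2}^k\Big[(\delta_{j-1}+p)\ln\frac1{\delta_j}+2\delta_j\Big].\tag{3}$$

Set $\delta_*=\delta/(\ln\frac1\delta)^2$, so that $p\le\delta_*$ for small $\delta$. We have $I(X;Y)=(1-p)^2\ln2$. By (1), $I(X;Y|WZ)=0$, so $I(X;Y|W)\le H(Z|W)$. If $\delta_k\le\delta_*$, the last bit is wrong with probability at most $2\delta_*$. For small $\delta$, the exponent is then at least $\ln2-2p-h_b(2\delta_*)\ge\ln2-\delta$.

For fixed $k$, take $\delta_k=\delta_*$ and $\delta_{j-1}=1/\ln(1/\delta_j)$. For small $\delta$ all these lie in $[p,\frac12]$, and (3) is at most

$$\tfrac12\ln^{(k)}(1/\delta_*)+3k=(\tfrac12+o(1))\ln^{(k)}(1/\delta).$$

For unlimited interaction, take $\delta_j=e^{-j}$ and $k=\lceil\ln(1/\delta_*)\rceil$. Then (3) is at most $\frac12+\sum_{j\ge2}(2je^{1-j}+2e^{-j})<4$.

### D. Achievability in Theorem 3

By the Slepian–Wolf theorem [21], there is an index of $A^n$, of rate $h_b(1/\lambda)+o(1)$, from which Bob recovers $A^n$, and hence $B^n$, with probability tending to one under $\mathcal H_0$.

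Alice sends the dummy with probability $\epsilon$, and this index otherwise. Bob replies with his copy of $G^n$, erased wherever his estimate of $B_t$ is $1$. Alice declares $\mathcal H_0$ if at least $n/2$ positions are unerased and all of them match her copy.

Under $\mathcal H_0$ and outside the dummy event, the reply equals $Z^n$ with probability tending to one. Thus $\alpha_n\to\epsilon$, and Fano's inequality gives

$$L\le H(M|Z^n)\le(1-\epsilon)nh_b(1/\lambda)+o(n).$$

Under $\mathcal H_1$, Alice's copy of $G^n$ is independent of the transcript, so $\beta_n\le N^{-n/2}$.

## IV. Converse Proof to Theorem 1

Let $\mathcal S$ be the support of $S=(X,Y,Z)$ and $\tau$ its smallest probability. Put $K=K_\infty$ and

$$c=8|\mathcal S|^3/\tau,\qquad c'=2c\,(1+2\tau^{-2}\ln|\mathcal S|).$$

We use three lemmas, proved in the appendices. The first is a known type of inequality; see [10]. The second uses a stopping argument similar to the frontier arguments of [14]. The third adapts a divergence bound of [7] to a fixed type-I error.

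**Lemma 1.** *If $A$ and $B$ are functions of $S$, then for every $n$ and every $U$,*

$$I(U;S^n|(A\wedge B)^n)\le c\,[I(U;S^n|A^n)+I(U;S^n|B^n)].$$

**Lemma 2.** *For every $k$ and all $U_1,\dots,U_k$ jointly distributed with one letter $S$, with no Markov conditions,*

$$I(U^k;S|K)\le c'\Big[I(U^k;S|Z)+\sum_{j\text{ odd}}I(U_j;S|XKU^{j-1})+\sum_{j\text{ even}}I(U_j;S|YKU^{j-1})\Big].$$

**Lemma 3.** *Let $\tilde M$ be a protocol transcript that includes the guess, and let $\mathcal A$ be the set of its values with guess $\mathcal H_0$. Then*

$$\sum_{m\in\mathcal A}P(m)\,I(X^n;Y^n|\tilde M=m)\le(1-\alpha_n)\,[nI(X;Y)+\ln\beta_n]+O(\sqrt n).$$

Note that $L=I(M;S^n|Z^n)$.

**Few messages:** Let $J_j=I(M^j;S^n|K_j^n)$, so $J_0=0$. For odd $j$, Lemma 1 with $A=(X,K_{j-1})$ and $B=Z$ gives

$$J_j\le c\,[I(M^j;S^n|X^nK_{j-1}^n)+L]\le c\,(J_{j-1}+L).$$

The second step holds because $M_j$ is drawn from $(X^n,M^{j-1})$ and $X^n$ is a function of $S^n$. Even $j$ is symmetric. Hence $J_k\le kc^kL$, which proves (2) for $k<|\mathcal Z|$.

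For every other $k$ we have $K_k=K$. It remains to bound $I(M;S^n|K^n)$ independently of the number of messages.

**Partial views of the source:** For a word $v\in\{\mathsf x,\mathsf y,\mathsf z,\mathsf s\}^n$, let $V_t$ be $(X_t,K_t)$, $(Y_t,K_t)$, $Z_t$ or $S_t$, according to the letter $v_t$. Define

$$a(v)=\sum_{j\text{ odd}}I(M_j;S^n|M^{j-1}V^n),\qquad b(v)=\sum_{j\text{ even}}I(M_j;S^n|M^{j-1}V^n),$$

and $g(v)=a(v)+b(v)=I(M;S^n|V^n)$. Superscripts list the letters that are replaced everywhere by $\mathsf s$. For example, $v^{\mathsf{xz}}$ has $\mathsf s$ in place of every $\mathsf x$ and $\mathsf z$. We establish three properties.

(i) *Replacing letters by $\mathsf s$ increases neither $a$ nor $b$.* Indeed, each summand equals $H(M_j|M^{j-1}V^n)-H(M_j|M^{j-1}S^n)$.

(ii) *Passing from $v$ to $v^{\mathsf z}$ decreases each of $a$, $b$, $g$ by at most $L$.* Let $\mathcal T$ be the set of $\mathsf z$-positions. Independence of the letters and the chain rule give

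$$g(v)-g(v^{\mathsf z})=I(M;S_{\mathcal T}|Z_{\mathcal T}V_{\mathcal T^c})\le I(M;S_{\mathcal T}|Z_{\mathcal T}S_{\mathcal T^c})\le L.$$

The claims for $a$ and $b$ follow from (i).

(iii) *If $v$ contains no $\mathsf z$, then $a(v)=a(v^{\mathsf x})$ and $b(v)=b(v^{\mathsf y})$.* Let $S'$ and $S''$ collect the source letters at the $\mathsf x$- and $\mathsf y$-positions. Given $V^n$, they are independent, $X^n$ is a function of $S''$, and $Y^n$ is a function of $S'$. By (1), they remain independent given $(V^n,M^{j-1})$. A message $M_j$ of Alice is therefore independent of $S'$ given $(V^n,M^{j-1})$. This proves the first identity, and the second is symmetric.

For any $v$, these properties give $a(v)-L\le a(v^{\mathsf z})=a(v^{\mathsf{xz}})\le a(v^{\mathsf x})$, and similarly for $b$. Thus

$$a(v)-a(v^{\mathsf x})\le L,\qquad b(v)-b(v^{\mathsf y})\le L,\qquad g(v)-g(v^{\mathsf z})\le L.\tag{4}$$

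**Averaging over views:** For $r\in[0,\frac13]^3$, draw the letters of $v$ independently with probabilities $r_1,r_2,r_3,1-r_1-r_2-r_3$. The means $\bar a,\bar b,\bar g$ of $a,b,g$ are polynomials in $r$. Let $V_{-t}$ denote $V^n$ without its $t$th entry. The product rule gives

$$\begin{aligned}
\partial_1\bar a&=\sum_t\mathbb E_v\sum_{j\text{ odd}}I(M_j;S_t|X_tK_tM^{j-1}V_{-t}),\\
\partial_2\bar b&=\sum_t\mathbb E_v\sum_{j\text{ even}}I(M_j;S_t|Y_tK_tM^{j-1}V_{-t}),\\
\partial_3\bar g&=\sum_t\mathbb E_v\,I(M;S_t|Z_tV_{-t}).
\end{aligned}$$

Setting $r_1=0$ turns the law of $v$ into that of $v^{\mathsf x}$, and likewise for $r_2$ and $r_3$. By (4), each of these three derivatives therefore has average at most $3L$ over the cube.

Since $V_{-t}$ is independent of $S_t$, Lemma 2 applies conditionally on $V_{-t}$. It bounds a fourth derivative:

$$\begin{aligned}
\partial_1\bar b&=\sum_t\mathbb E_v\sum_{j\text{ even}}I(M_j;S_t|X_tK_tM^{j-1}V_{-t})\\
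&\le\sum_t\mathbb E_v\,I(M;S_t|K_tV_{-t})\le c'\,(\partial_1\bar a+\partial_2\bar b+\partial_3\bar g).
\end{aligned}$$

Integrate over $r_1$ and average over $r_2,r_3$. For $r_1=\frac13$ and uniform $r_2,r_3$, this gives

$$\mathbb E\,[b(v)-b(v^{\mathsf x})]\le3c'L.\tag{5}$$

By (ii) and (iii), $b(v^{\mathsf x})\le b(v^{\mathsf{xyz}})+L=L$. By (i), $b(v)\ge b(v^{\mathsf{yz}})$. The latter equals $g(v^{\mathsf{yz}})$, because $a(v^{\mathsf{yz}})=a(v^{\mathsf{xyz}})=0$. So if $\mathcal T$ contains each position independently with probability $\frac13$, then (5) yields

$$\mathbb E_{\mathcal T}\,I(M;S_{\mathcal T}|X^nK^nS_{\mathcal T^c})\le(3c'+1)L.$$

Assign the positions independently and uniformly to three sets $\mathcal T_1,\mathcal T_2,\mathcal T_3$. The chain rule and independence of the letters give

$$I(M;S^n|X^nK^n)\le\mathbb E\sum_{i=1}^3I(M;S_{\mathcal T_i}|X^nK^nS_{\mathcal T_i^c})\le(9c'+3)L.$$

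Finally, $(X,K)\wedge Z=K$, so Lemma 1 gives $I(M;S^n|K^n)\le c\,(9c'+4)L$. This proves (a).

**Type-II error exponent:** Extend the protocol by announcing the guess and then $K_1^n,K_2^n,\dots,K_k^n$, as in Section III-B. Under $P$, the extended transcript $\tilde M$ is equivalent to $(M,\hat{\mathcal H},K_k^n)$.

Fix a value of $\tilde M$. Let $\nu$ be the law of $(X^n,Y^n)$ given this value, and $\mu$ the law given only the corresponding value of $K_k^n$. Put

$$\jmath=\sum_t\ln\frac{P(X_t,Y_t|K_{k,t})}{P(X_t|K_{k,t})P(Y_t|K_{k,t})}.$$

By data processing,

$$\begin{aligned}
I_\nu(X^n;Y^n)&=\mathbb E_\nu\jmath+D(\nu\|\mu)-D(\nu_{X^n}\|\mu_{X^n})-D(\nu_{Y^n}\|\mu_{Y^n})\\
&\ge\mathbb E_\nu\jmath-D(\nu\|\mu).
\end{aligned}$$

By (a), the mean of $D(\nu\|\mu)$ over all transcripts is at most $CL+\ln2$. Also $\jmath$ has mean $nI(X;Y|K_k)$ and variance $O(n)$. The sum in Lemma 3 is therefore at least $(1-\alpha_n)nI(X;Y|K_k)-CL-O(\sqrt n)$. Hence

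$$(1-\alpha_n)(-\ln\beta_n-n\theta_k)\le CL+O(\sqrt n).$$

Dividing by $n$ and letting $n\to\infty$ completes the proof of (b). ∎

## V. Converse Proof to Theorem 2

Fix $k$, $p$, a small $\delta$, and a sequence of schemes with exponent $\ln2-\delta$. Denote the erasure symbol by $\mathsf e$. Append $E=\mathbb 1\{\hat{\mathcal H}=\mathcal H_0\}$ as message $M_{k+1}$, and keep the notation $M=(M_1,\dots,M_k)$.

**Reduction to one letter:** Following Kaspi [19], let $T$ be an independent uniform position and set $M_0=(T,X^{T-1},Y_{T+1}^n)$. This variable is independent of $(X_T,Y_T)$. Write $\Pi_j=(M_0,M_1,\dots,M_j)$.

Given $M_0$, the variables $X_{T+1}^n$, $Y^{T-1}$ and $(X_T,Y_T)$ are independent. By (1), for every $j$ we have the Markov chains

$$X_{T+1}^n-(\Pi_j,X_T)-Y_T,\qquad Y^{T-1}-(\Pi_j,Y_T)-X_T.\tag{6}$$

For odd $j$, the law of $M_j$ given $(\Pi_{j-1},X_T,Y_T)=(\pi,x,y)$ is therefore a pmf $q_x(\cdot|\pi)$ that does not depend on $y$. Put $I_j=I(M_j;X_T|Y_T\Pi_{j-1})$. The second chain in (6) and the chain rule give

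$$nI_j\le\sum_tI(M_j;X_t|X^{t-1}Y^nM^{j-1})=I(M_j;X^n|Y^nM^{j-1}).$$

For even $j$, exchange the roles of $X$ and $Y$ here and below. In particular,

$$I_{k+1}\le\frac{\ln2}n,\qquad n\sum_{j\le k}I_j\le I(M;X^n|Y^n)+I(M;Y^n|X^n).$$

The sequences $X^n$ and $Y^n$ are independent given $Z^n$, and by (1) also given $(Z^n,M)$. Hence $I(M;X^n|Y^nZ^n)+I(M;Y^n|X^nZ^n)=L$. Since $H(Z|X)=H(Z|Y)\le p$, we obtain

$$\sum_{j\le k}I_j\le\frac Ln+2p.\tag{7}$$

**Overlap of transcripts:** Define weights on histories by

$$w(m_0)=P(m_0),\qquad w(\pi,m)=w(\pi)\min_{x\in\{0,1,\mathsf e\}}q_x(m|\pi).$$

Then $w(\pi)\le P(\pi|x,y)$ for every $(x,y)$ in the support of $P_{XY}$. All sums below omit terms of zero weight. Let

$$\phi(\pi)=P(E=1\mid\pi,\,X_T=Y_T=\mathsf e),\qquad \sigma_j=\sum_{\pi}w(\pi)\phi(\pi),$$

where the sum is over the values of $\Pi_j$. We show that $\sigma_j$ starts large, ends small, and cannot drop quickly.

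**Cost of one message:** In $I_j$, keep only the terms with $Y_T=z\in\{0,1\}$, and replace $P(\pi|x,y)$ by $w(\pi)$. With $\bar q_z$ the law of $M_j$ given $\pi$ and $Y_T=z$, this gives

$$I_j\ge\frac{1-p}2\sum_\pi w(\pi)\sum_{z=0,1}\big[(1-p)D(q_z\|\bar q_z)+pD(q_{\mathsf e}\|\bar q_z)\big].$$

The bracket is minimized over $\bar q_z$ by the mixture $(1-p)q_z+pq_{\mathsf e}$. Therefore

$$I_j\ge\frac{p(1-p)}2\sum_\pi w(\pi)\sum_{z=0,1}D\big(q_{\mathsf e}\,\|\,(1-p)q_z+pq_{\mathsf e}\big).\tag{8}$$

Put $\rho_z=(1-p)q_z/q_{\mathsf e}+p$ and $\xi=\min_xq_x/q_{\mathsf e}\in[0,1]$. Under $q_{\mathsf e}$ we have $\mathbb E(\ln\rho_z)^+\le\mathbb E\rho_z\le1$. The inner sum in (8) is thus at least

$$\sum_z\mathbb E\Big(\ln\frac1{\rho_z}\Big)^+-2\ \ge\ \mathbb E\ln\frac1{(1-p)\xi+p}-2.$$

The last logarithm is nonnegative, so multiplying it by $\phi(\pi,m)\le1$ preserves the bound. The weights $w(\pi)q_{\mathsf e}(m|\pi)\phi(\pi,m)$ sum to $\sigma_{j-1}$, and their sum against $\xi$ is $\sigma_j$. Define

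$$\Lambda=\frac{2(L/n+2p)}{p(1-p)}+2 .$$

For $j\le k$ with $\sigma_{j-1}>0$, Jensen's inequality, (7) and (8) give $\Lambda\ge-\sigma_{j-1}\ln(\sigma_j/\sigma_{j-1}+p)$. Equivalently,

$$\sigma_j\ge\sigma_{j-1}\big(e^{-\Lambda/\sigma_{j-1}}-p\big).\tag{9}$$

**Initial and final overlap:** Independence of the letters gives $I(E;X_TY_T)\le(\ln2)/n$. As $n\to\infty$, Pinsker's inequality yields

$$\sigma_0=P(E=1|X_T=Y_T=\mathsf e)\ge1-\epsilon-o(1).\tag{10}$$

Next, $\sigma_{k+1}$ is the total weight of complete histories with $E=1$. Since $I_{k+1}\to0$, inequality (8), Pinsker's inequality and Cauchy–Schwarz give

$$\sigma_k-\sigma_{k+1}\le\sum_\pi w(\pi)\sum_z|q_{\mathsf e}(1|\pi)-q_z(1|\pi)|\to0.$$

Let $\mu$ be the law of $(X_T,Y_T)$ given a complete history $\pi$. On $\{0,1\}^2$, the matrix $\sqrt\mu$ is diagonal, while $\sqrt{\mu_X\mu_Y}$ has rank at most one. Apply their difference to a unit vector in the kernel of the second matrix. This shows that

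$$I_\mu(X;Y)\ge d^2(\mu,\mu_X\mu_Y)\ge\min\{\mu(0,0),\mu(1,1)\}\ge\frac{(1-p)^2w(\pi)}{2P(\pi)}.$$

For every joint law, $\sum_tI(X_t;Y_t|X^{t-1}Y_{t+1}^n)\le I(X^n;Y^n)$. Apply this given each value of $(M,E)$ with $E=1$. Lemma 3 and $I(X;Y)\le\ln2$ then give

$$\frac{(1-p)^2}2\,\sigma_{k+1}\le\sum_{\pi:E=1}P(\pi)I(X_T;Y_T|\Pi_{k+1}=\pi)\le\delta+o(1).$$

So for all large $n$,

$$\sigma_k\le3\delta.\tag{11}$$

**Concluding the proof:** Put $\lambda_k=1/\delta$ and $\lambda_{j-1}=\ln\lambda_j$. Then $\lambda_0=\ln^{(k)}(1/\delta)$ and $p\le\lambda_j^{-2}$. Fix $\eta\in(0,1)$, and take $\delta$ sufficiently small in terms of $k,\epsilon,\eta$ only. By (10), $\sigma_0\ge(1-\epsilon)(1-\eta/4)$ for large $n$.

Suppose that $\Lambda\le(1-\eta)(1-\epsilon)\lambda_0$ for such an $n$. We claim that

$$\sigma_j\ge\lambda_j^{-(1-\eta/2)},\qquad j=1,\dots,k.$$

For $j=1$, we have $\Lambda/\sigma_0\le(1-3\eta/4)\lambda_0$. Then (9) gives $\sigma_1\ge\sigma_0(\lambda_1^{-(1-3\eta/4)}-\lambda_1^{-2})$, which suffices. For $j\ge2$, the induction hypothesis gives

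$$\Lambda/\sigma_{j-1}\le\lambda_{j-1}^{1-\eta/2}\ln\lambda_{j-1}\le\lambda_{j-1}/4 .$$

Then (9) gives $\sigma_j\ge(\lambda_j^{-1/4}-\lambda_j^{-2})/\ln\lambda_j\ge\lambda_j^{-1/2}$, which proves the claim.

It follows that $\sigma_k\ge\delta^{1-\eta/2}>3\delta$, contradicting (11). Thus $\Lambda>(1-\eta)(1-\epsilon)\lambda_0$ for all large $n$, and

$$\ell_k(\ln2-\delta)\ge(1-\eta)(1-\epsilon)\frac{p(1-p)}2\ln^{(k)}\frac1\delta-3p.$$

Since $\eta$ is arbitrary, the theorem follows. ∎

## VI. Converse Proof to Theorem 3

Let $W$ be a single-letter transcript with $I(X;Y)-I(X;Y|W)\ge\lambda/2$. Put $\gamma=I(W;A|G,B=0)$. Then

$$I(W;XY|Z)\ge\Big(1-\frac1\lambda\Big)\gamma+\frac1\lambda I(W;G|B=1).\tag{12}$$

If $\gamma\ge1/64$, the first term exceeds $1/70$. We may thus assume $\gamma<1/64$.

**Information on $G$ when $B=0$:** We have $H(G|W)\le I(X;Y|W)\le\lambda/2+\ln2$. Since $P(B=1)=1/\lambda$ and $H(G)=\lambda$, this implies $H(G|W,B=0)\le\lambda/2+2$.

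**Transfer to $B=1$:** We use a Hellinger argument from [20]. Fix the value of $G$. By (1), when the terminals' bits are $(a,a')$, the law of $W$ has the form $P_{aa'}(w)=f_a(w)f'_{a'}(w)$. The inequality $f_0+f_1\ge2\sqrt{f_0f_1}$ gives

$$d^2(P_{00},P_{01})+d^2(P_{11},P_{10})\le2d^2(P_{00},P_{11}).$$

From $d^2\le D$ and the triangle inequality, the mean of $d^2(P_{00},P_{11})$ over $G$ is at most $4\gamma$. Hence the laws of $(A,G,W)$ given $B=0$ and given $B=1$ satisfy $d^2\le4\gamma$. Their total variation distance $t$ is therefore at most $1/4$.

Write these two laws as mixtures with a common component of weight $1-t$, and let $H_*$ be the value of $H(G|W)$ for that component. Concavity gives $H(G|W,B=0)\ge(1-t)H_*$. Conditioning on the mixture label gives

$$H(G|W,B=1)\le(1-t)H_*+t\lambda+\ln2\le3\lambda/4+3.$$

The second term in (12) is therefore at least $1/4-3/\lambda\ge1/8$. In both cases, $I(W;XY|Z)\ge1/70$. ∎

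## VII. Conclusion

For finite sources and unrestricted rates, we determined the exponent that any given number of messages attains at zero leakage rate, and showed that the leakage grows linearly beyond it. The examples show that interaction can reduce the one-message leakage of [1] to zero, or by an unbounded factor per message, and that binning can outperform every single-letter protocol.

We have not characterized the whole function $\ell_k$ for $k\ge2$, or its rate-limited version. Our schemes also bound the leakage about $X^n$ alone, but our lower bounds use the protection of both observations.

## Appendix A: Proof of Lemma 1

First let $n=1$. Suppose that $S$ has a pmf $\mu$ on a subset of $\mathcal S$, with all positive masses at least $\tau'$, and that $A\wedge B$ is constant under $\mu$. Put $\Sigma=I(U;S|A)+I(U;S|B)$ and $P_s=P_{U|S=s}$.

If $s\ne s'$ have the same value $a$ of $A$, then

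$$\Sigma\ge\tau'\,[d^2(P_s,P_{U|A=a})+d^2(P_{s'},P_{U|A=a})]\ge\tfrac{\tau'}2d^2(P_s,P_{s'}).$$

The same holds for $B$. Since $A\wedge B$ is constant, any two points of the support are joined by fewer than $|\mathcal S|$ such steps. So $d^2(P_s,P_{s'})\le2|\mathcal S|^2\Sigma/\tau'$ for all $s,s'$. By convexity, the same bound holds for $d^2(P_s,P_U)$.

Since $P_s\le P_U/\mu(s)$,

$$D(P_s\|P_U)\le\sum_u\frac{(P_s(u)-P_U(u))^2}{P_U(u)}\le\frac4{\mu(s)}d^2(P_s,P_U).$$

Averaging over $s$ gives

$$I(U;S)\le8|\mathcal S|^3\,\Sigma/\tau'.\tag{13}$$

For general $n$, let $F=A\wedge B$. Apply (13) with $\tau'=\tau$ to $S_t$, given each value of $(S^{t-1},F^n)$. Independence of the letters gives $I(U;S_t|A_tS^{t-1}F^n)\le I(U;S_t|A^nS^{t-1})$, and likewise for $B$. Summing over $t$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

It suffices to prove the inequality given each value of $K$. Under this conditional law $\mu_0$, both $X\wedge Z$ and $Y\wedge Z$ are constant. Let $\Sigma$ be the bracket in the lemma under this conditioning, and let $\mu_j$ be the posterior of $S$ given $U^j$.

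Let $J$ be the first $j$ at which some point in the support of $\mu_0$ has $\mu_j$-mass below $\tau/2$. Set $J=k$ if there is no such $j$. The event $\{J\ge j\}$ is determined by $U^{j-1}$. On this event, (13) applies to $\mu_{j-1}$ and $U_j$ with $\tau'=\tau/2$. Use the pair $(X,Z)$ for odd $j$ and $(Y,Z)$ for even $j$. The chain rule then gives

$$I(U^J;S)=\mathbb E\,D(\mu_J\|\mu_0)\le2c\Sigma.$$

If $J<k$, Pinsker's inequality gives $D(\mu_J\|\mu_0)\ge\tau^2/2$. Hence $\Pr[J<k]\le4c\Sigma/\tau^2$, and

$$I(U^k;S)\le I(U^J;S)+\Pr[J<k]\ln|\mathcal S|\le c'\Sigma.\qquad∎$$

## Appendix C: Proof of Lemma 3

Let $\imath=\sum_t\ln\frac{P_{XY}(X_t,Y_t)}{P_X(X_t)P_Y(Y_t)}$. By (1), $Q_{X^nY^n|\tilde M=m}$ is a product law. Therefore

$$I(X^n;Y^n|\tilde M=m)\le D(P_{X^nY^n|m}\|Q_{X^nY^n|m})=\mathbb E[\imath\,|\,m]-\ln\frac{P(m)}{Q(m)}.$$

Multiply by $P(m)$ and sum over $\mathcal A$. Since $\imath$ has variance $O(n)$, the first terms sum to $(1-\alpha_n)nI(X;Y)+O(\sqrt n)$. By the log-sum inequality,

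$$\sum_{m\in\mathcal A}P(m)\ln\frac{P(m)}{Q(m)}\ge(1-\alpha_n)\ln\frac{1-\alpha_n}{\beta_n}\ge-(1-\alpha_n)\ln\beta_n-1.\qquad∎$$
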